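# Sharp Covariance Mismatch Thresholds for Evidential Networks and Probes on Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Evidential heads on graph neural networks flag a node as out-of-distribution (OOD) when its evidence is low. Yu et al. (2025) justify this for two increasingly separated Gaussian classes that share a covariance, with the OOD class midway between them. We keep this model, in fixed dimension, and determine by what factor $R$ the class variances may differ. For their single-layer head, no training rule that fits separable data tolerates $R>9$: on an explicit instance, at suitable sample sizes, the test error vanishes while the AUROC tends to $1/2$. This bound is tight. The uncertainty cross-entropy (UCE) loss, and a probe trained with the intra-class evidence loss on a linear classifier, succeed at every sample size when $R<9$. The upper bound on UCE used in earlier analyses behaves differently. It tolerates every $R$ with infinite data, but its threshold over all sample sizes is $8$, and adding labels can first destroy detection and then restore it. For the full regularized population objective, with an unrestricted probe on the Bayes classifier, the threshold is $5$, or $6$ if the regularizers also see unlabeled OOD nodes.

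## 1 Introduction

A graph neural network (GNN) used for node classification will meet nodes from classes that were absent from its labels. Evidential deep learning (Sensoy et al., 2018) handles such nodes by predicting a Dirichlet distribution and reading a small total evidence as epistemic uncertainty. One can train an evidential GNN (EGNN) directly, or attach an Evidential Probe Network (EPN) to a frozen classifier, as proposed by Yu et al. (2025).

Yu et al. prove two detection guarantees for Gaussian node embeddings. One concerns an EGNN that minimizes an upper bound on the UCE loss. The other concerns a probe that minimizes their Intra-Class Evidence-based (ICE) regularizer. Both assume infinite data and equal class covariances. Equal covariances are a strong assumption on a graph, since averaging over neighbors divides the noise variance by the neighborhood size.

We ask how far these guarantees extend. Throughout, there are two in-distribution (ID) Gaussian classes, the OOD mean is their midpoint, and the separation tends to infinity. Table 1 gives the critical variance ratios in fixed dimension. Below each value, detection succeeds for all covariances. Above it, an explicit instance has vanishing test error and AUROC tending to $1/2$.

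| Model and training | Infinite data | All sample sizes |
|---|---|---|
| Single-layer EGNN, any rule that fits separable data | – | at most 9 |
| Single-layer EGNN, UCE | 9 | 9 |
| EPN with ICE on a linear classifier | 9 | 9 |
| Single-layer EGNN, upper bound on UCE | $\infty$ | 8 |
| Unrestricted EPN-reg on the Bayes classifier, ID nodes only | 5 | – |
| The same, with unlabeled OOD nodes | 6 | – |

*Table 1: Critical variance ratios. A dash means that no claim is made.*

We make four contributions. First, we prove a lower bound against every single-layer training rule that fits separable data. Second, we find both thresholds for a family of losses running from UCE to its upper bound, and show that UCE matches the lower bound. Third, we compute the sample sizes at which detection fails for spherical classes. Lastly, we analyze the full regularized objective, EPN-reg, for unrestricted probes.

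## 2 Related Work

**Guarantees for evidential models.** Yu et al. (2024) derived the upper bound on UCE and its minimizer for two Gaussians with a common covariance. Yu et al. (2025) turned this into a detection guarantee and extended it to ICE. These are the closest results, and they treat $R=1$ with infinite data. Bengs et al. (2022) and Shen et al. (2024) show that learned evidential uncertainty need not vanish as data accumulate. More recently, Hayta et al. (2026) relate evidential losses to plug-in losses, and McNamara (2026) shows that vacuity scores are sensitive to the number of classes. To our knowledge, no earlier work gives a covariance threshold for evidential OOD detection.

**Boundaries of linear classifiers.** Anderson and Bahadur (1962) showed that the minimax linear rule for two Gaussians lies equally many standard deviations from both means. The maximum-margin hyperplane bisects the gap between the convex hulls of the classes (Bennett and Bredensteiner, 2000). Chaudhuri et al. (2023) combine this fact with extreme value theory to study class imbalance, and our separable case uses the same idea. Glasserman and Li (2021) show that the left-tail growth rate of a loss determines the classifier under infinite class imbalance. We index losses in a similar way, for a different limit. Hall et al. (2005) describe the bias that unequal variances cause in high dimension.

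**Sums of random exponentials.** We estimate the empirical loss by the truncated Laplace method of the random energy model (Derrida, 1981; Ben Arous et al., 2005). The version we need is proved in Appendix B.

## 3 Preliminary

### 3.1 Problem Formulation

Fix a dimension $d$, a unit vector $\mu\in\mathbb R^d$, and positive definite matrices $\Sigma_+,\Sigma_-,\Sigma_0$. The node embeddings of the two ID classes and of the OOD class are

$$z_+\sim\mathcal N(s\mu,\Sigma_+),\qquad z_-\sim\mathcal N(-s\mu,\Sigma_-),\qquad z_0\sim\mathcal N(0,\Sigma_0).$$

All limits are taken as the separation $s\to\infty$. For a unit vector $v$, let $\sigma_y(v)^2=v^\top\Sigma_yv$. The *mismatch* is

$$R=\max_{\|v\|=1}\ \max_{y=\pm1}\ \sigma_y(v)^2/\sigma_{-y}(v)^2.$$

The *spherical instance* with mismatch $R$ has $\Sigma_+=I/R$ and $\Sigma_-=I$.

The training set has $n=n(s)\ge1$ independent embeddings from each ID class. The value $n=\infty$ denotes training on the population. We say that $n$ has *exponent* $t\in[0,\infty]$ if $\sqrt{2\log n}/s\to t$.

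### 3.2 Uncertainty Quantification

The single-layer EGNN of Yu et al. (2025) computes $m(z)=w^\top z+b$, outputs the evidence $q=(e^{-m},e^{m})$, and predicts the sign of $m$. Its Dirichlet strength and epistemic uncertainty are

$$S=2+q_1+q_2,\qquad u_{\rm epi}=\frac2S=\frac1{1+\cosh m}.$$

The probe in their Theorem 3 has the same evidence, but takes its class probabilities $\tilde p$ from a frozen classifier.

For independent test embeddings, put

$$A_y=\mathbb P\big(u_{\rm epi}(z_0)>u_{\rm epi}(z_y)\big),\qquad \mathrm{AUROC}=\tfrac12(A_++A_-).$$

A detector **succeeds** if $A_+,A_-\to1$ in probability over the training set. It **collapses** if one of them tends to $0$ and the other to $1$. Under collapse, an entire ID class is ranked as more uncertain than the OOD class, and the AUROC tends to $1/2$.

### 3.3 Optimization

**Definition 1.** A continuous loss $\ell:\mathbb R\to(0,\infty)$ has *type* $\gamma\in[0,1]$ if $\inf_{m\le0}\ell(m)>0$ and, for some $\kappa>0$,

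$$\lim_{m\to\infty}\frac{\log\ell(m)}{m}=-\kappa,\qquad \lim_{m\to-\infty}\frac{\log\ell(m)}{|m|}=\gamma\kappa.$$

As a function of the margin, UCE is $\psi(2+2\cosh m)-\psi(1+e^m)$, where $\psi$ is the digamma function. It is asymptotic to $e^{-m}$ on the right and to $|m|$ on the left, so it has type 0. Its upper bound $2e^{-m}$ has type 1. The other two losses of Sensoy et al. (2018) have type 0. Their log loss is the cross-entropy $\log(1+e^{-m})$, and their squared loss is asymptotic to $4e^{-2m}$ on the right and to $2$ on the left.

**EGNN.** Let $L(w,b)$ be the training average of $\ell(y\,m(z))$, with equal weight on the two classes. If the training set is not linearly separable, a *trained EGNN* is any $(w,b)$ with $L(w,b)\le2\inf L$. If it is separable, the infimum is zero and is not attained. We then take the maximum-margin hyperplane at any positive scale. This is the usual convention, and corresponds to vanishing weight decay on $w$ (Rosset et al., 2003).

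**EPN with ICE.** The ICE loss is $\|S\tilde p-q\|^2$. Suppose the frozen classifier has an affine logit $g$, and write $\mathrm{sig}$ for the sigmoid. The two coordinates of $S\tilde p-q$ sum to $2$, and $S\,\mathrm{sig}(m)=1+e^m$. Hence

$$\|S\tilde p-q\|^2=2+2S^2\big(\mathrm{sig}(g)-\mathrm{sig}(m)\big)^2.\tag{1}$$

We assume that ICE, which needs no labels, is averaged over embeddings that affinely span $\mathbb R^d$. Its unique minimizer is then $m=g$, as in Theorem 3 of Yu et al. (2025). By the *ICE probe* we mean this minimizer for a linear classifier trained with cross-entropy. It has the same uncertainty as a trained EGNN of type 0.

## 4 Theoretical Analysis

**Rules That Fit the Training Set.** We begin with an obstruction that does not depend on the loss. Let

$$t_*=\frac{2\sqrt R}{1+\sqrt R}.$$

This is the exponent at which samples from the spherical instance stop being separable. It exceeds $3/2$ exactly when $R>9$.

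**Theorem 1.** *Consider the spherical instance with $R>9$, and let $n$ have exponent $t\in(3/2,t_*)$. The training set is linearly separable with probability tending to one. Let a rule return, for each separable training set, any $(w,b)$ that classifies it correctly. Then its test error tends to zero and its detector collapses. A probe that minimizes ICE on this classifier also collapses.*

The rule may even know all three distributions. The detection problem itself is easy, since $(w,b)=(\mu,0)$ succeeds. The difficulty is that fitting the extreme points of the wide class moves the boundary closer to the tight class than to the OOD class. The Bayes error is $\exp(-t_*^2s^2/2+o(s^2))$, so the sample sizes in Theorem 1 are smaller than its reciprocal.

**EGNN Optimized with UCE or Its Upper Bound.** Set $R_{\rm pop}(\gamma)=R_{\rm all}(\gamma)=9$ for $\gamma\le1/3$. For $\gamma>1/3$, set

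$$R_{\rm pop}(\gamma)=\frac{1+3\gamma}{\gamma(1-\gamma)},\qquad R_{\rm all}(\gamma)=\frac{8(1+3\gamma)}{(1+\gamma)^2},$$

with $R_{\rm pop}(1)=\infty$.

**Theorem 2.** *Consider a single-layer EGNN trained with a loss of type $\gamma$. Its test error tends to zero for every $R$ and every $n(s)$. Moreover:*

*(a) Let $n=\infty$. If $R<R_{\rm pop}(\gamma)$, it succeeds. If $R>R_{\rm pop}(\gamma)$, it collapses on the spherical instance.*

*(b) If $R<R_{\rm all}(\gamma)$, it succeeds for every $n(s)$. If $R>R_{\rm all}(\gamma)$, it collapses on the spherical instance for a nonempty open interval of exponents.*

*The statements for $\gamma=0$ also hold for the ICE probe.*

Thus UCE and ICE attain the limit set by Theorem 1. As $\gamma$ rises from $1/3$ to $1$, the population threshold grows from $9$ to $\infty$, while the threshold over all sample sizes falls from $9$ to $8$. Analyzing the upper bound in place of UCE is therefore too optimistic with infinite data and too pessimistic at some finite sample sizes.

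**Dependence on the Number of Labels.** The failing sample sizes can be located exactly.

**Theorem 3.** *Consider the spherical instance, and let $n$ have exponent $t$.*

*(a) Let $R>9$. An EGNN trained with a loss of type 0, or the ICE probe, succeeds if $t<\sqrt R/(\sqrt R-1)$ and collapses if $t>\sqrt R/(\sqrt R-1)$.*

*(b) Let $R>8$, and define*

$$t_\pm=\frac{5\pm\sqrt{1-8/R}}{3+1/R},\qquad t_1=\begin{cases}t_-,&R\le9,\\ \sqrt R/(\sqrt R-1),&R>9.\end{cases}$$

*An EGNN trained with the upper bound on UCE succeeds if $t<t_1$, collapses if $t_1<t<t_+$, and succeeds if $t>t_+$.*

For $R=16$, both losses begin to fail at $t=4/3$. The upper bound recovers at $t_+\approx1.864$, and UCE never does.

**Regularized EPN.** The full method of Yu et al. (2025) adds a Positive-Confidence Learning (PCL) term. We remove the restrictions on architecture to see what this objective itself selects.

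Let $f_y$ be the density of $z_y$, let $f=(f_++f_-)/2$, and let $\tilde p$ be the exact class posterior under $f$. An *unrestricted probe* is any measurable $q:\mathbb R^d\to[0,\infty)^2$, with $S=2+q_1+q_2$ and $u_{\rm epi}=2/S$. The population objective is

$$\mathbb E_{f}\big[\psi(S)-\psi(S\tilde p_Y)\big]+\mathbb E_{(1-\omega)f+\omega f_0}\Big[\lambda_1\|S\tilde p-q\|^2+\lambda_2\,\ell_{\rm PCL}\Big],\tag{2}$$

$$\ell_{\rm PCL}=(e_{\rm id}+2-S)_+^2+\frac{\varepsilon}{1-\varepsilon}(S-2)^2,\qquad\varepsilon=\min_y\tilde p_y.$$

Here $e_{\rm id}\ge0$ is the upper PCL margin, and the lower margin is zero, as in their experiments. The parameter $\omega\in[0,1)$ is the share of OOD nodes among the nodes seen by the regularizers.

Let $B_y=\mu^\top\Sigma_y^{-1}\mu$ and $R_\mu=\max_yB_y/B_{-y}$. Then $R_\mu\le R$, with equality on the spherical instance.

**Theorem 4.** *Fix $\lambda_1\ge0$, $\lambda_2>0$, $e_{\rm id}$ and $\omega$. Let $R_c=5$ if $\omega=0$, and $R_c=6$ if $\omega>0$. Every unrestricted probe that minimizes (2) succeeds if $R_\mu<R_c$ and collapses if $R_\mu>R_c$.*

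No fixed choice of the weights or of the upper margin moves these thresholds. All proofs are in Appendix B.

## 5 Examples

**Degree imbalance.** Mismatch can come from the graph alone, through the variance reduction of graph convolution (Baranwal et al., 2021). Give node $i$ an independent feature $\mathcal N(y_is\mu,I)$, with $y_i=0$ for OOD nodes. Let $z_i$ be the average feature over the closed neighborhood of $i$. Suppose this neighborhood has $K_{y_i}$ nodes and average label $Hy_i$, for a constant $H>0$. A disjoint union of regular graphs, one per class, is an example with $H=1$.

Then $z_i\sim\mathcal N(y_iHs\mu,I/K_{y_i})$, and labeled nodes with disjoint closed neighborhoods have independent embeddings. For $K_+\ge K_-$ this is, after rescaling, the spherical instance with $R=K_+/K_-$. With degrees 30 and 2, we get $R=31/3>9$. The population UCE model and the ICE probe then collapse, even under perfect homophily and identical feature noise.

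**Growing dimension.** The positive results need a restriction on the dimension. The bias described by Hall et al. (2005) gives the following example, with a fixed number of labels and any $R>1$.

**Proposition 1.** *Fix $R>1$ and $n<\infty$. Consider the spherical instance with $\Sigma_0=I$, in a dimension $d(s)$ such that $d(1-1/R)/(2ns^2)\to\theta\in(1,2)$. A trained EGNN has vanishing test error and collapses.*

**Recentering the probe.** A probe need not fit the labels, because the frozen classifier makes the predictions. Replace the logit of the ICE probe by $g(z)-g(\bar z)$, where $\bar z$ is the mean training embedding. In fixed dimension, this probe succeeds for every $R$ and every $n(s)$ (Appendix B.6). The repair relies on the OOD class lying at the midpoint.

## 6 Conclusion

In the two-class Gaussian model of fixed dimension, UCE-trained single-layer heads and ICE probes detect the midpoint OOD class at all sample sizes when the variance ratio is below 9. No single-layer rule that fits separable data can raise this constant. The upper bound on UCE has different thresholds, so its analysis does not transfer to the loss used in practice. Our results are asymptotic and do not cover equality at the thresholds. They also leave aside more than two ID classes and the propagation of uncertainty along edges.

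# Supplementary Materials

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $N=s^2$, $x=z/s$ | Exponential scale and rescaled embedding |
| $\Vert x\Vert_y$ | Distance $\big((x-y\mu)^\top\Sigma_y^{-1}(x-y\mu)\big)^{1/2}$ from the mean of class $y$ |
| $\nu_y$ | Empirical law of $x$ in class $y$, or its true law if $n=\infty$ |
| $(a,v,c)$ | For $w\ne0$, the parameters in $m(z)=Na(v^\top x+c)$, with $a>0$ and $v$ a unit vector |
| $D_y=v^\top\mu+yc$ | Signed distance from the rescaled mean of class $y$ to the boundary |
| $\Delta$ | $D_+/(D_++D_-)$ |
| $\sigma_y$, $\rho$ | $\sigma_y(v)$ and $\sigma_-/\sigma_+$ |
| $\varphi(m)$ | $-\max(m,\gamma m)$ |

## B Theoretical Analysis

### B.1 Common Tools

Multiplying $(w,b)$ by a positive number changes neither predictions nor rankings. We may therefore take $\kappa=1$ in Definition 1. For a point $x$ of class $y$,

$$y(v^\top x+c)=D_y-\sigma_y\xi,\qquad \xi=-y\,v^\top(x-y\mu)/\sigma_y.\tag{3}$$

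By the Cauchy–Schwarz inequality, $|\xi|\le\|x\|_y$. Every real $\xi$ is attained at a point with $\|x\|_y=|\xi|$.

**Lemma 1 (Ranking).** *Suppose $(v,c)$ converges as $s\to\infty$, and the limit has $0<D_+\le D_-$. Then the test error tends to zero and $A_-\to1$. Also, $A_+\to1$ if $\Delta>1/4$, and $A_+\to0$ if $\Delta<1/4$.*

*Proof.* In probability, $y\,m(z_y)/(Na)\to D_y$ and $|m(z_0)|/(Na)\to|c|=(D_--D_+)/2$. The uncertainty decreases in $|m|$. We have $|c|<D_-$, and $|c|-D_+=(D_--3D_+)/2$. ∎

**Lemma 2 (Geometry of the sample).** *Take a sequence $s_j$ with $N_j\ge j$, along which $n$ has exponent $t\in[0,\infty]$. Almost surely, the following hold for both classes.*

*(i) For each rational $\delta\in(0,1)$, eventually $\int\exp\big((1-\delta)N\|x\|_y^2/2\big)\,d\nu_y\le N^2$.*

*(ii) If $t<\infty$ and $\delta>0$, eventually all training points of class $y$ have $\|x\|_y\le t+\delta$.*

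*(iii) If $O$ is open, $x\in O$ and $\|x\|_y\le t$, then $\liminf N^{-1}\log\nu_y(O)\ge-\|x\|_y^2/2$.*

*Proof.* The variable $N\|x\|_y^2$ is $\chi^2_d$, so the integral in (i) has mean $\delta^{-d/2}$. Markov's inequality and the Borel–Cantelli lemma give (i).

Keeping a single term in (i) gives $(1-\delta)\|x\|_y^2\le(2\log n+4\log N)/N$ for every training point. This proves (ii).

For $t=0$, (iii) follows from (ii). Let $t>0$, and take a ball $O'$ with rational center and radius such that $r=\sup_{O'}\|x\|_y<t$. Its probability $P$ is at least a positive constant times $e^{-Nr^2/2}$. Chebyshev's inequality gives $\mathbb P(\nu_y(O')<P/2)\le4/(nP)$, which is exponentially small in $N$. So, almost surely, each such ball eventually has $\nu_y(O')\ge P/2$. For every $\delta>0$, the set $O$ contains such a ball with $r\le\|x\|_y+\delta$. ∎

**Reduction to limit points.** To prove convergence in probability, it suffices to show that every sequence $s_j\to\infty$ has a subsequence with almost sure convergence. We choose a subsequence as in Lemma 2 and fix an outcome on which (i)–(iii) hold. From then on the argument is deterministic.

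By compactness, it is enough to treat further subsequences with two properties. First, the training sets are all separable or all nonseparable, where the population counts as nonseparable. Second, $(a_j,v_j,c_j)\to(a,v,c)$ with $a\in[0,\infty]$ and $c\in[-\infty,\infty]$. The case $w_j=0$ is impossible for a separating hyperplane, and is excluded in B.3 otherwise. Below, $D_y$, $\sigma_y$, $\rho$ and $\Delta$ refer to the limit.

**Lemma 3 (Loss exponents).** *On the event of Lemma 2, the following hold for every convergent sequence of parameters.*

*(a) If $a$ and $c$ are finite, then $N^{-1}\log L\to\max(F_+,F_-)$, where*

$$F_y=\max_{|\xi|\le t}\Big[\varphi\big(a(D_y-\sigma_y\xi)\big)-\xi^2/2\Big].$$

*(b) Suppose $D_y<\sigma_y\xi$ for some class $y$ and some finite $\xi\in[0,t]$. Then eventually a positive fraction of that class is misclassified in training, and $\liminf N^{-1}\log L\ge-\xi^2/2$. If also $\gamma>0$ and $a=\infty$, then $N^{-1}\log L\to\infty$.*

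*Proof.* (a) For each $\delta>0$, the function $|\log\ell(m)-\varphi(m)|-\delta|m|$ is bounded above. Also, $\varphi$ is Lipschitz and positively homogeneous. Put $\Phi(x)=\varphi(ya(v^\top x+c))$. Then, for each $\delta>0$ and all large $j$,

$$\big|N^{-1}\log\ell(y\,m_j(sx))-\Phi(x)\big|\le\delta(1+\|x\|_y)\quad\text{for all }x.$$

By (3), $F_y$ is the maximum of $\Phi(x)-\|x\|_y^2/2$ over $\|x\|_y\le t$. Lemma 2(iii), applied to small neighborhoods of a maximizer, shows that the loss of class $y$ is at least $\exp(NF_y-o(N))$. By Lemma 2(i) and (ii), this loss is eventually at most

$$N^2\exp\Big(N\sup_{\|x\|_y\le t+\delta}\big[\Phi(x)+\delta(1+\|x\|_y)-(1-\delta)\|x\|_y^2/2\big]\Big).$$

Since $\Phi$ is Lipschitz, the supremum can be restricted to one compact set for all $\delta\le1/2$. It therefore tends to $F_y$ as $\delta\to0$.

(b) Take a point with coordinate $\xi$ in (3) and $\|x\|_y=\xi$. On a small neighborhood of it, $y(v_j^\top x+c_j)\le-\delta$ for some $\delta>0$ and all large $j$. By Lemma 2(iii), this neighborhood has mass at least $\exp(-N\xi^2/2-o(N))$. The loss there is at least $\inf_{m\le0}\ell(m)>0$. If $\gamma>0$ and $a_j\to\infty$, it is eventually at least $\exp(\gamma Na_j\delta/2)$. ∎

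### B.2 Theorem 1

The rescaled classes eventually lie arbitrarily close to the balls of radius $t/\sqrt R$ about $\mu$ and of radius $t$ about $-\mu$, by Lemma 2(ii). These balls are disjoint because $t<t_*$, so the training set is eventually separable.

By Lemma 3(b), a limit of separating hyperplanes has $D_+\ge t/\sqrt R>0$ and $D_-\ge t>3/2$. In particular $c$ is finite. Since $D_++D_-=2v^\top\mu\le2$, we get $D_+<1/2$, and hence $\Delta<1/4$. Lemma 1 gives the result, and (1) transfers it to the probe. ∎

### B.3 Theorem 2

We first locate the boundary. For a given limit direction $v$, we name the classes so that $\rho\ge1$. Then $\rho^2\le R$.

**Proposition 2 (Limiting boundary).** *Every limit point of trained EGNNs has $0<D_+\le D_-$. Put $h=v^\top\mu$.*

*(a) In the separable case, $t<\infty$ and $D_y=D+t\sigma_y$, where $D=h-t(\sigma_++\sigma_-)/2\ge0$. In particular $\Delta\ge1/(1+\rho)$.*

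*(b) In the nonseparable case, $t\ge2h/(\sigma_++\sigma_-)$. Let $k$ be the largest number in $[1,\max(1,\gamma\rho)]$ with $2hk/(\sigma_++k\sigma_-)\le t$. Then*

$$\Delta=\frac1{1+\rho k}\Big(1+\frac{k^2-1}{2(1+\gamma)}\Big).\tag{4}$$

*On the spherical instance, $v=\mu$ in both cases.*

*Proof of (a).* Lemma 3(b) gives $D_y\ge\sigma_y\xi$ for both classes and all finite $\xi\in[0,t]$. So $c$ and $t$ are finite. By Lemma 2(ii) and (iii), the convex hull of class $y$ converges in Hausdorff distance to the ellipsoid $\{\|x\|_y\le t\}$. Half the gap between the hulls in direction $v'$ thus converges, uniformly over unit vectors $v'$, to

$$v'^\top\mu-t\big(\sigma_+(v')+\sigma_-(v')\big)/2.$$

The maximum-margin hyperplane maximizes this gap and bisects it. So $v$ maximizes the limit, whose value is $D\ge0$, and $D_y=D+t\sigma_y$. If $t=0$ then $D=1$, so $D_+>0$ in all cases. On the spherical instance, the unique maximizer is $\mu$.

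*Proof of (b).*

**Step 1: the limit is nondegenerate.** For every unit vector $v'$,

$$2v'^\top\mu\le t\big(\sigma_+(v')+\sigma_-(v')\big),\tag{5}$$

since otherwise Lemma 2(ii) would make the sample separable. In particular $t>0$.

Because $\varphi(m)\le-m$, the parameters $(a',\mu,0)$ have $F_y\le-a'+a'^2\sigma_y(\mu)^2/2$. This is negative for small $a'>0$. So the trained networks have $\limsup N^{-1}\log L<0$. This excludes $w_j=0$, for which one whole class has nonpositive margin. It also forces $D_\pm>0$, by Lemma 3(b) with $\xi\downarrow0$. Hence $c$ is finite and $h>0$. Finally $a>0$, since $a=0$ gives $F_y=0$.

**Step 2: a competitor.** The number $k$ exists by (5). Define

$$\xi_+=\frac{2h}{\sigma_++k\sigma_-},\qquad\xi_-=k\xi_+,\qquad M=\frac{\xi_-^2-\xi_+^2}{2(1+\gamma)},\qquad V=-M-\frac{\xi_+^2}2=\gamma M-\frac{\xi_-^2}2.$$

Then $\sigma_+\xi_++\sigma_-\xi_-=2h$ and $0<\xi_+\le\xi_-\le t$. Consider the network with direction $v$ and

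$$a^\circ=\xi_+/\sigma_+,\qquad D_+^\circ=\sigma_+\xi_++M/a^\circ,\qquad D_-^\circ=\sigma_-\xi_--M/a^\circ.$$

Using $\varphi(m)\le-m$, we get

$$F_+^\circ\le\max_\xi\big[-a^\circ D_+^\circ+\xi_+\xi-\xi^2/2\big]=V.\tag{6}$$

Let $\beta=\max(\gamma,1/\rho)$. Since $\beta\in[\gamma,1]$, we have $\varphi(m)\le-\beta m$, and so

$$F_-^\circ\le\max_{|\xi|\le t}\big[-\beta a^\circ D_-^\circ+\beta\rho\,\xi_+\xi-\xi^2/2\big]=\beta M-\xi_-^2/2=V.\tag{7}$$

For the first equality, the unconstrained maximizer is $\max(1,\gamma\rho)\,\xi_+\ge\xi_-$. By the choice of $k$, it equals $\xi_-$ unless $\xi_-=t$. In both cases the constrained maximizer is $\xi_-$. For the second equality, either $k=1$ and $M=0$, or $k>1$ and $\beta=\gamma$.

By Lemma 3(a) and near-optimality, the trained networks satisfy

$$\limsup N^{-1}\log L\le V.\tag{8}$$

**Step 3: the case $k=1$.** Here $\xi_+=\xi_-$ and $V=-\xi_+^2/2$. If $D_y<\sigma_y\xi_+$ for some $y$, then Lemma 3(b), with $\xi$ slightly below $\xi_+$, contradicts (8). So $D_y\ge\sigma_y\xi_+$ for both classes. Both sides sum to $2h$ over $y$, which gives $D_y=D_y^\circ$.

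**Step 4: the case $k>1$.** Now $\gamma>0$ and $M>0$. Since $D_++D_-=2h<(\sigma_++\sigma_-)\xi_-$, some class has $D_y<\sigma_y\xi_-$. Lemma 3(b) and (8) then show that $a<\infty$. By Lemma 3(a), $F_\pm\le V$.

Put $M'=a(D_+-\sigma_+\xi_+)=-a(D_--\sigma_-\xi_-)$. Evaluating the maximand of $F_y$ at $\xi_y$ gives

$$\varphi(M')\le-M,\qquad\varphi(-M')\le\gamma M.$$

The first inequality forces $M'\ge M$. The second then reads $\gamma M'\le\gamma M$. So $M'=M$.

It follows that $F_+=V$, and that this maximum is attained at $\xi_+$, an interior point of $[-t,t]$. Near $M>0$ we have $\varphi(m)=-m$, so the first-order condition is $a\sigma_+=\xi_+$. Thus $a=a^\circ$ and $D_y=D_y^\circ$.

**Step 5: the formula.** In both cases,

$$D_+=\sigma_+\xi_+\Big(1+\frac{k^2-1}{2(1+\gamma)}\Big),\qquad 2h=\sigma_+\xi_+(1+\rho k).$$

This gives (4). Moreover $1+(k^2-1)/(1+\gamma)\le k^2\le\rho k$, so $\Delta\le1/2$.

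**Step 6: the spherical instance.** Suppose $h<1$. Give the competitor the direction $\mu$ and the distances $D_y^\circ+1-h$. The $\sigma_y$ do not change, so the bounds (6) and (7) both drop by at least $\beta a^\circ(1-h)>0$. Hence (8) is strict.

If $k>1$, this contradicts $F_+=V$. If $k=1$, then (5) with $v'=\mu$ gives $\xi_+<t$. Lemma 3(b) with $\xi\downarrow\xi_+$ then gives $\liminf N^{-1}\log L\ge V$, again a contradiction. So $h=1$. ∎

*Proof of Theorem 2.* The test error vanishes by Proposition 2 and Lemma 1. Rearranging (4) shows that, in the nonseparable case,

$$\operatorname{sign}\Big(\frac14-\Delta\Big)=\operatorname{sign}\big(\rho-G(k)\big),\qquad G(k)=\frac{1+3\gamma+2k^2}{(1+\gamma)k}.\tag{9}$$

(a) Here $t=\infty$ and $k=\max(1,\gamma\rho)$. If $\gamma\rho\le1$, the sign in (9) is that of $\rho-3$. If $\gamma\rho>1$, it is that of $\rho^2-Q$, where $Q=(1+3\gamma)/(\gamma(1-\gamma))\in(0,\infty]$. For $\gamma>0$, the inequality $Q\le\gamma^{-2}$ holds exactly when $\gamma\le1/3$.

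When $\gamma\le1/3$, the condition $\gamma\rho>1$ therefore implies both $\rho>3$ and $\rho^2>Q$. When $\gamma>1/3$, the condition $\gamma\rho\le1$ implies both $\rho<3$ and $\rho^2<Q$. So the sign in (9) is always that of $\rho^2-R_{\rm pop}(\gamma)$. We have $\rho^2\le R$, with equality on the spherical instance, and Lemma 1 proves (a).

(b) If $\gamma\le1/3$, the minimum of $G$ on $[1,\infty)$ is $G(1)=3$. Otherwise it is $4k_*/(1+\gamma)$, attained at $k_*=\sqrt{(1+3\gamma)/2}>1$. In both cases it equals $\sqrt{R_{\rm all}(\gamma)}$, which is at most $3$.

Let $R<R_{\rm all}(\gamma)$. Separable limits have $\Delta\ge1/(1+\rho)>1/4$, and nonseparable limits have $\Delta>1/4$ by (9). So the detector succeeds.

Now take the spherical instance with $R=\rho^2>R_{\rm all}(\gamma)$. If $R>9$, Theorem 1 supplies the interval. Otherwise $\gamma>1/3$, and

$$\gamma\rho>\gamma G(k_*)=\frac{4\gamma k_*}{1+\gamma}>k_*.$$

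So all $k$ near $k_*$ satisfy $1<k<\gamma\rho$ and $G(k)<\rho$. For such $k$, choose $t=2\rho k/(1+\rho k)>t_*$. Proposition 2(a) rules out the separable case, and Proposition 2(b) applies with this $k$. By (9) and Lemma 1, the detector collapses.

The claims for the ICE probe follow from (1). ∎

### B.4 Theorem 3

On the spherical instance, $h=1$, $\sigma_-=1$ and $\sigma_+=1/\rho$, with $\rho=\sqrt R$. By Proposition 2, the separable case requires $t\le t_*$ and the nonseparable case requires $t\ge t_*$. At $t=t_*$, both give $\Delta=1/(1+\rho)$.

For $t\le t_*$, we have $\Delta=\frac12-\frac t4(1-1/\rho)$. This expression crosses $1/4$ at $t=\rho/(\rho-1)$, which is below $t_*$ exactly when $R>9$.

(a) For $t\ge t_*$ and $\gamma=0$, we have $k=1$ and $\Delta=1/(1+\rho)<1/4$.

(b) For $\gamma=1$, (9) shows that $\Delta-1/4$ has the sign of $k^2-\rho k+2$. For $R>8$ this quadratic has two roots in $(0,\rho)$, and the larger one exceeds $1$. If $t\ge2R/(1+R)$, then $k=\rho$ and the quadratic is positive. If $t_*\le t\le2R/(1+R)$, then $k=t/(\rho(2-t))$, which increases in $t$, and

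$$(2-t)^2(k^2-\rho k+2)=(3+1/R)t^2-10t+8.$$

The roots on the right are $t_\pm$, and $t_*<t_+<2R/(1+R)$. At $k=1$ the quadratic in $k$ equals $3-\rho$, so $t_-\ge t_*$ exactly when $R\le9$.

Combining the ranges $t\le t_*$ and $t\ge t_*$, and applying Lemma 1, proves both parts. ∎

### B.5 Theorem 4

Let $\eta=f/((1-\omega)f+\omega f_0)$. The objective (2) is finite at $q=0$. Its integrand is nonnegative, continuous in $(z,q)$, and coercive in $q$. So minimizers exist, and each one minimizes the integrand at almost every $z$.

Fix $z$ and $S\ge2$. Let $q'\in[0,S-2]$ be the evidence for the less likely class. The ICE loss equals $2+2(S\varepsilon-1-q')^2$. Since $S\varepsilon-1\le S-2$, its minimum over $q'$ is $2+2(1-S\varepsilon)_+^2$. The optimal $S$ therefore minimizes

$$J(S)=\eta\,U(S)+2\lambda_1(1-S\varepsilon)_+^2+\lambda_2\ell_{\rm PCL},\qquad U(S)=\psi(S)-\sum_y\tilde p_y\psi(S\tilde p_y).$$

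**The derivative of UCE.** Put $\chi(x)=x^2\psi'(x)-x$. We use the representation $\psi'(x)=\int_0^\infty\frac{u\,e^{-xu}}{1-e^{-u}}\,du$ and the inequalities

$$1+\frac u2\le\frac u{1-e^{-u}}\le\min\Big(1+u,\ 1+\frac u2+\frac{u^2}{12}\Big).$$

They give $\frac12\le\chi(x)\le\min\big(1,\frac12+\frac1{6x}\big)$. Hence, for $S\ge2$,

$$\Lambda:=-S^2U'(S)=\chi(S\tilde p_+)+\chi(S\tilde p_-)-\chi(S)\in\Big[\frac5{12},\frac32\Big].$$

**The optimal strength.** We have

$$J'(S)=-\frac{\eta\Lambda}{S^2}-4\lambda_1\varepsilon(1-S\varepsilon)_+-2\lambda_2(e_{\rm id}+2-S)_++\frac{2\lambda_2\varepsilon(S-2)}{1-\varepsilon}.$$

At a minimizer on $[2,\infty)$, $J'(S)\ge0$. Since $\varepsilon\le1/2$, this gives $S^3\ge5\eta/(48\lambda_2\varepsilon)$.

Suppose also that $S-2>\max(e_{\rm id},2,4\lambda_1/\lambda_2)$. Then $J'(S)=0$, so $\eta\Lambda/S^2\ge\lambda_2\varepsilon(S-2)\ge\lambda_2\varepsilon S/2$. This gives $S^3\le3\eta/(\lambda_2\varepsilon)$. Together, uniformly in $z$ and $s$,

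$$3\log S=\max\big(0,\log(\eta/\varepsilon)\big)+O(1).\tag{10}$$

**The ranking.** Name the classes so that $B_+\ge B_-$. The following limits hold in probability.

At $z_y$, we have $N^{-1}\log f_y\to0$ and $N^{-1}\log f_{-y}\to-2B_{-y}$, and $f_0$ is bounded. So $N^{-1}\log\eta\to0$, and (10) gives $3N^{-1}\log S\to2B_{-y}$.

At $z_0$, we have $N^{-1}\log f_\pm\to-B_\pm/2$ and $N^{-1}\log f_0\to0$. So $N^{-1}\log(1/\varepsilon)\to(B_+-B_-)/2$. Also, $N^{-1}\log\eta$ tends to $0$ if $\omega=0$, and to $-B_-/2$ if $\omega>0$. By (10),

$$3N^{-1}\log S(z_0)\to\begin{cases}(B_+-B_-)/2,&\omega=0,\\ \max(0,\ B_+/2-B_-),&\omega>0.\end{cases}$$

This limit is always below $2B_+$, so $A_-\to1$. It is below $2B_-$ when $B_+/B_-<R_c$, which gives $A_+\to1$. It is above $2B_-$ when $B_+/B_->R_c$, which gives $A_+\to0$. ∎

### B.6 Proposition 1 and Recentering

*Proof of Proposition 1.* Let $\delta=\lim d/N>0$, $\sigma_+^2=1/R$ and $\sigma_-^2=1$. By the law of large numbers, the $2n$ training points satisfy

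$$y_iy_j\,z_i^\top z_j/N\to1+\delta\sigma_{y_i}^2\mathbf 1\{i=j\}$$

in probability. The limit matrix is nonsingular. So, with probability tending to one, the points are linearly independent and hence separable.

The maximum-margin hyperplane has $w=P_+-P_-$ and $b=-w^\top(P_++P_-)/2$, where $P_\pm$ are the nearest points of the two convex hulls. In terms of their convex weights $\alpha_i$, the function $\|w\|^2/N$ converges uniformly to $4+\delta\sum_i\sigma_{y_i}^2\alpha_i^2$. The unique minimizer of this limit is $\alpha_i=1/n$. Therefore $y\,w^\top P_y/N\to2+\delta\sigma_y^2/n$, and $b/N\to\theta$.

We also have $s\,w^\top\mu/N\to2$ and $\|w\|/N\to0$. So $m/N$ tends to $2+\theta$ at $z_+$, to $-2+\theta$ at $z_-$, and to $\theta$ at $z_0$. Since $0<2-\theta<\theta<2+\theta$, the test error vanishes, $A_+\to1$, and $A_-\to0$. ∎

*Recentering.* In fixed dimension, $\bar z/s\to0$ almost surely along the sequences of Lemma 2, by Gaussian tail bounds. The recentered logit keeps the direction $v$ and has $c=0$ in the limit. Proposition 2 gives $v^\top\mu>0$. So $\Delta=1/2$, and Lemma 1 shows that the probe succeeds. ∎
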